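# The Price of Discarding Merged Switching Times in Switched Dynamical Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study steepest descent on the switching times of a system with two modes, when switching times that merge are discarded and none are inserted. We ask how many switching times one initial schedule needs in order to lead within $\epsilon$ of the optimal cost on every problem, of any state dimension, whose relaxed cost is convex and obeys normalized smoothness bounds. The answer is exponential in a power of $1/\epsilon$. An explicit multiscale schedule with at most $N$ switching times leaves an error $O((\log\log N)^2/\log N)$, while every schedule with at most $N$ switching times has worst-case error at least $c(\log N)^{-7}$. From equally spaced switching times the error need not tend to zero at all. If merged switching times are retained by a projection, an odd number $N$ of equally spaced ones gives an error of at most $1/(N+1)$.**

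## I. Introduction

A switched system with two modes can be written as

$$\dot x(t)=(1-u(t))f_0(t,x(t))+u(t)f_1(t,x(t)),\qquad t\in[0,1], \tag{1}$$

where $x(t)\in\mathbb R^n$, $x(0)$ is given, and the schedule $u$ alternates between $0$ and $1$ at the times $\tau_1<\dots<\tau_N$. The schedule is to be chosen so as to minimize

$$J(u)=\int_0^1L(t,x(t))\,dt+\psi(x(1)). \tag{2}$$

Egerstedt, Wardi, and Delmotte [9] obtained all the derivatives $\partial J/\partial\tau_i$ from one costate and used them in a steepest-descent algorithm. They observed that the effort of computing the gradient hardly depends on $N$, that the descent lowers $N$ when switching times merge, and that the costate shows where to raise $N$ by inserting a mode. The last observation led to scheduling algorithms with first-order convergence guarantees [4], [6], [14].

The first two observations suggest a simpler plan: start with a very large $N$, let the descent discard what it does not need, and never insert. Heuristics that prune a long mode sequence are used with other solvers [1], [2]. Level-set methods for shape optimization proceed similarly, and their sensitivity to the initial holes is familiar [3]. There are also grounds for optimism. A solution of the relaxed problem [5] can be rounded to a schedule with $N$ switching times at a loss $O(1/N)$ [13], and descent on many particles has global guarantees for convex functionals of a measure [7], [8]. In those works, however, no particle is ever removed. We know of no earlier global guarantee or lower bound for the plan just described.

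This paper supplies both, for a normalized class $\mathcal C$ of smooth problems with convex relaxed cost and arbitrary state dimension. The initial schedule is chosen independently of the problem, and the algorithm may run indefinitely. The worst-case errors over $\mathcal C$ are as follows, where $\log^*$ is the iterated logarithm.

| Merged switching times | Initial schedule | Limiting error for large $N$ |
|---|---|---|
| discarded | equally spaced | $\ge c$ |
| discarded | uniformly random | $\ge c(\log^*N)^{-7}$, with probability tending to 1 |
| discarded | any | $\ge c(\log N)^{-7}$ |
| discarded | multiscale | $\le C(\log\log N)^2/\log N$ |
| retained | equally spaced, $N$ odd | $\le 1/(N+1)$ |

Thus the plan can be made to work on $\mathcal C$, but only at an exponential price, and the price is due to the discarding. Throughout, $c$ and $C$ denote positive absolute constants, which we do not try to optimize.

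Section II defines the class and the algorithm. Section III proves the upper bound and Section IV the lower bounds. Section V treats the algorithm that retains merged switching times, and Section VI lists what remains open.

## II. Problem Formulation and Algorithm

A *relaxed control* is a measurable function $u:[0,1]\to[0,1]$, and $J^*$ is the infimum of $J$ over such functions. We assume that the data are continuously differentiable and that Eq. (1) has a solution on $[0,1]$ for every relaxed control. With $f$ denoting the right-hand side of Eq. (1), let

$$\dot p=-(\partial_xf)^Tp-(\partial_xL)^T,\quad p(1)=\nabla\psi(x(1)),\qquad \phi_u(t)=p(t)^T(f_1-f_0)(t,x(t)).$$

The function $\phi_u$ is the insertion gradient of [9], and it is also the gradient of $J$ with respect to $u$. Write $\langle\phi,u\rangle=\int_0^1\phi u\,dt$.

A problem belongs to the class $\mathcal C$ if, for all relaxed controls $u,v$ and all $t,t'$,

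$$|\phi_u(t)|\le1,\qquad|\phi_u(t)-\phi_u(t')|\le|t-t'|, \tag{3}$$

$$\tfrac12\|\phi_v-\phi_u\|_\infty^2\le J(v)-J(u)-\langle\phi_u,v-u\rangle\le\tfrac12\|v-u\|_1^2. \tag{4}$$

If $J$ is convex on all of $L^1$ and satisfies the right inequality of Eq. (4) there, then the left one follows ([12, Theorem 2.1.5], whose proof applies in any normed space). For example, suppose that $f_i=A(t)x+b_i(t)$, and that $L$ and $\psi$ are convex in $x$ with uniformly Lipschitz gradients. Then the problem lies in $\mathcal C$ once its cost is divided by a suitable constant.

The switching times of a schedule cut $[0,1]$ into relatively open intervals, called *on-arcs* if $u=1$ and *off-arcs* if $u=0$. Their points are called *on* and *off*, respectively. Let $\sigma_i=1$ if $u$ falls at $\tau_i$, and $\sigma_i=-1$ if it rises. The gradient formula of [9] reads $\partial J/\partial\tau_i=\sigma_i\phi_u(\tau_i)$.

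We use the algorithm of [9] with its Armijo parameters $\alpha=\beta=1/2$. That paper does not specify how a step meets the ordering constraints, so we end a step no later than the first merger.

**Steepest descent with discarding.**

*Step 1:* At $\bar\tau^k=(\tau_i^k)$, compute $g^k=\nabla J(\bar\tau^k)$.

*Step 2:* Let $\bar\lambda$ be the largest $\lambda\le1$ for which the switching times in $\bar\tau^k-\lambda g^k$ are weakly ordered and lie in $[0,1]$.

*Step 3:* Let $\lambda_k$ be the largest $\lambda\in\{\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots\}$ with
$$J(\bar\tau^k-\lambda g^k)\le J(\bar\tau^k)-\tfrac12\lambda|g^k|^2. \tag{5}$$

*Step 4:* Set $\bar\tau^{k+1}=\bar\tau^k-\lambda_kg^k$. Discard coinciding switching times in adjacent pairs, and discard those at $0$ or $1$.

Let $u^k$ be the $k$th schedule, and put

$$\phi^k=\phi_{u^k},\qquad e_k=J(u^k)-J^*,\qquad e_\infty=\lim_ke_k,\qquad s_k=\lambda_0+\dots+\lambda_{k-1}.$$

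By Eqs. (3) and (4),

$$e_k\le\sup_v\langle\phi^k,u^k-v\rangle\le\|\phi^k\|_1\le1. \tag{6}$$

For bookkeeping, we leave each discarded coordinate in the vector $\bar\tau^k\in[0,1]^N$, frozen where it was discarded, and we set its gradient component to zero. Then $u^k=u_{\bar\tau^k}$ almost everywhere, where

$$u_{\bar\tau}=u^0(1)+\sum_{i=1}^N\sigma_i\mathbf 1_{[0,\tau_i)}.$$

**Lemma 2.1.** (i). If $\phi$ is 1-Lipschitz and $\bar\tau,\bar\tau'\in[0,1]^N$, then

$$\Big|\langle\phi,u_{\bar\tau'}-u_{\bar\tau}\rangle-\sum_i\sigma_i\phi(\tau_i)(\tau_i'-\tau_i)\Big|\le\tfrac12|\bar\tau'-\bar\tau|^2. \tag{7}$$

(ii). For a problem in $\mathcal C$, Step 3 is well defined and $s_k\to\infty$.

*Proof.* (i). The inner product equals $\sum_i\sigma_i\int_{\tau_i}^{\tau_i'}\phi\,dt$.

(ii). Suppose that $\bar\tau$ and $\bar\tau'$ represent schedules. Since $\|u_{\bar\tau'}-u_{\bar\tau}\|_1^2\le N|\bar\tau'-\bar\tau|^2$, Eqs. (4) and (7) give

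$$J(\bar\tau')\le J(\bar\tau)+\sum_i\sigma_i\phi_{u_{\bar\tau}}(\tau_i)(\tau_i'-\tau_i)+\tfrac{N+1}2|\bar\tau'-\bar\tau|^2. \tag{8}$$

Hence Eq. (5) holds for $\lambda\le\min\{\bar\lambda,1/(N+1)\}$. Each iteration therefore either discards a switching time or has $\lambda_k\ge1/(2N+2)$. ∎

Interpolating linearly between $\bar\tau^k$ at $s_k$ and $\bar\tau^{k+1}$ at $s_{k+1}$ gives a schedule for every *descent time* $s\ge0$. A switching time *advances* if its motion enlarges the adjacent on-arc, and *retreats* if its motion shrinks that arc. During iteration $k$, the $i$th one advances at the signed speed $-\phi^k(\tau_i^k)$. This speed is set by its position at the start of the iteration, which is within $s\|\phi^k\|_\infty$ of its position at descent time $s$.

**Lemma 2.2.** Fix $t\in[0,1]$, $a>0$, and $s<s'$, and let $W=\{t'\in[0,1]:|t'-t|\le a(s'-s)\}$. Then $t$ is on at $s'$ in each of the following cases.

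(i). All of $W$ is on at $s$, and during $[s,s']$ no switching time retreats faster than $a$ while it is in $W$.

(ii). Some point of $W$ is on at $s$, and during $[s,s']$ every switching time advances at speed at least $a$ while it is in $W$.

The same holds with on and off, and advance and retreat, interchanged.

*Proof.* No switching time is ever created, and discarding an arc only joins its neighbors.

(i). Consider the interval about $t$ of radius $a(s'-\theta)$, for $\theta\in[s,s']$. Its ends move inward at speed $a$, so no retreating switching time can reach it. It therefore stays on.

(ii). Since arcs are open, there is an on-point $t'$ with $|t'-t|<a(s'-s)$. It stays on, because nothing retreats in $W$. The end of its arc that faces $t$ moves toward $t$ at speed at least $a$, apart from jumps in the same direction. That end passes $t$ before $s'$ and cannot return. ∎

## III. Convergence from a Multiscale Schedule

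The danger in discarding is that $\phi^k$ may change sign in a region after the switching times there are gone. We first show that $\phi^k$ cannot change much, even over many doublings of the descent time, unless the cost falls. The estimates do not involve $N$.

**Lemma 3.1.** Consider a problem in $\mathcal C$ and indices $l<r$ with $s_r\le1$.

(i). We have
$$\sum_{k=l}^{r-1}\lambda_k\|\phi^k-\phi^r\|_\infty^2\le4s_r(e_l-e_r).$$

(ii). If $l<q\le r$ and $s_q\ge2s_l$, then for all $q\le k\le r$,

$$\|\phi^k-\phi^r\|_\infty^2\le128\Big(1+\log_2\frac{s_r}{s_q}\Big)(e_l-e_r). \tag{9}$$

*Proof.* (i). We use the standard distance estimate for gradient methods [12], with a later iterate as the comparison point. Put $d_k=|\bar\tau^k-\bar\tau^r|^2$. Coordinates discarded before iteration $k<r$ agree in the two vectors, so Eqs. (4) and (7) give

$$\tfrac12\|\phi^k-\phi^r\|_\infty^2\le e_r-e_k+g^k\cdot(\bar\tau^k-\bar\tau^r)+\tfrac12d_k.$$

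By Eq. (5),

$$2\lambda_kg^k\cdot(\bar\tau^k-\bar\tau^r)=d_k-d_{k+1}+\lambda_k^2|g^k|^2\le d_k-d_{k+1}+2\lambda_k(e_k-e_r).$$

Consequently $\lambda_k\|\phi^k-\phi^r\|_\infty^2\le d_k-d_{k+1}+\lambda_kd_k$. The Cauchy–Schwarz inequality and Eq. (5) show that $d_k\le2s_r(e_l-e_r)$ for $l\le k\le r$. Summing over $k$ and using $s_r\le1$ proves (i).

(ii). Set $q_0=l$ and $q_1=q$. For $j\ge1$, let $q_{j+1}$ be the first index with $s_{q_{j+1}}\ge2s_{q_j}$. Let $\nu$ be the last $j$ with $q_j\le r$, so that $\nu\le1+\log_2(s_r/s_q)$.

For $1\le j\le\nu$, put $\Delta_j=e_{q_{j-1}}-e_{\min\{q_{j+1},r\}}$, and let $\bar\phi_j$ be the mean of the functions $\phi^i$, $q_{j-1}\le i<q_j$, with weights $\lambda_i$. These weights sum to at least $s_{q_j}/2$. If $q_j\le k<q_{j+1}$ and $k\le r$, then $s_k<2s_{q_j}$, and part (i) for the pair $(q_{j-1},k)$ yields

$$\|\bar\phi_j-\phi^k\|_\infty\le4\sqrt{\Delta_j}.$$

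For $j<\nu$, averaging over $k$ gives the same bound on $\|\bar\phi_j-\bar\phi_{j+1}\|_\infty$. Since $\sum_j\Delta_j\le2(e_l-e_r)$, every $\phi^k$ with $q\le k\le r$ lies within

$$4\sum_{j=1}^\nu\sqrt{\Delta_j}\le4\sqrt{2\nu(e_l-e_r)}$$

of $\bar\phi_1$. Eq. (9) follows. ∎

We now build a schedule that holds arcs of both modes in reserve at many scales. Fix an integer $K\ge20$ and let $B=K^2$. Define $u^0(t)$ to be *the first digit equal to 0 or 1 among the first $K$ digits of $t$ in base $B$*, and to be $0$ if there is none. This schedule has fewer than $K^{2K}$ switching times.

**Proposition 3.1.** From this initial schedule, $e_\infty\le C(\log K)/K$ for every problem in $\mathcal C$. In particular, for every large $N$ there is one schedule with at most $N$ switching times for which

$$e_\infty\le C\frac{(\log\log N)^2}{\log N}\quad\text{on all of }\mathcal C.$$

*Proof.* We may assume that $e_k\ge8/K$ for all $k$.

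(I). *The reserve.* For $1\le j<K$, a *cell of level $j$* is an interval of length $B^{-j}$ on which the first $j$ digits are fixed. It is *good* if none of them is 0 or 1. The other cells of that level have total length at most $2j/B\le2/K$. In a good cell, $u^0$ takes each of its two values on an interval of length $B^{-j-1}$. All speeds are at most 1, so Lemma 2.2(i) shows that

$$s_k\le\tfrac14B^{-j-1}\ \Longrightarrow\ \text{each good cell of level $j$ has an on-point and an off-point of }u^k. \tag{10}$$

(II). *No step skips many scales.* Let $s_k\le\frac14B^{-j-1}$ with $1\le j<K$. By Eq. (6), $\|\phi^k\|_1\ge8/K$, so the set where $|\phi^k|\ge4/K$ has measure at least $4/K$. It meets at least $2B^j/K$ good cells of level $j$. By Eqs. (3) and (10), each of these contains a switching time with $|g_i^k|\ge3/K$. Hence $|g^k|^2\ge18B^j/K^3$, and Eqs. (5) and (6) give $\lambda_k\le K^3B^{-j}/9$. Therefore

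$$s_{k+1}\le\tfrac14B^{-j+2}. \tag{11}$$

(III). *The reserve is put to use.* Let $T_i=\frac14B^{5i-K}$, and let $k_i$ be the first index with $s_{k_i}>T_i$. By Eq. (11), $s_{k_i}\le B^3T_i$ whenever $0\le5i\le K-2$.

Fix $i$ with $1\le i\le(K-9)/5$, and write $l=k_{i-1}$, $q=k_i$, $r=k_{i+1}$. Then $2s_l\le s_q$ and $s_r\le B^8T_i\le1/(4B)$. By Eq. (9), $\|\phi^k-\phi^r\|_\infty\le\eta$ for $q\le k\le r$, where

$$\eta^2=128(1+16\log_2K)(e_l-e_r).$$

Let $t$ lie in a good cell of level $K-5i-4$, and suppose that $\phi^r(t)\le-\eta-1/K$. We apply Lemma 2.2(ii) on $[s_q,s_r]$ with $a=1/(2K)$. The radius of $W$ is at least

$$(B^5-B^3)T_i/(2K)\ge4B^4T_i,$$

and the right-hand side is the length of the cell. By Eq. (10), $W$ therefore contains an on-point of $u^q$. A switching time in $W$ began its current iteration within $2s_r\le1/(2K)$ of $t$, so it advances at speed at least $1/(2K)$. Thus $t$ is on in $u^r$. In the same way, $t$ is off in $u^r$ if $\phi^r(t)\ge\eta+1/K$.

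The first inequality in Eq. (6) now gives $e_r\le\eta+1/K+2/K$, where the last term accounts for the cells that are not good. Since $e_r\ge8/K$, we obtain $e_r\le2\eta$, that is,

$$e_r^2\le\Lambda(e_l-e_r),\qquad\Lambda=512(1+16\log_2K). \tag{12}$$

(IV). *Summation.* If $e_r\ge e_l/2$, Eq. (12) gives $1/e_r-1/e_l\ge1/(2\Lambda)$. Otherwise the same inequality holds because $e_l\le1$. Adding over the odd values of $i$ gives $1/e_\infty\ge cK/\Lambda$. The second assertion follows by taking the largest $K$ with $K^{2K}\le N$. ∎

## IV. Lower Bounds for Arbitrary Initial Schedules

We next construct a convex cost that exhausts any reserve. At first it shrinks all on-arcs. It then calls for mode 1 in $K$ small regions, one after another, and it calls on each region only after the preceding one has responded. Every response is slow, because few on-arcs are left. By the time the last region is called, it has none.

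The cost uses a smoothed maximum of shifted coordinates, a device from oracle lower bounds [10], [11]. There it withholds information from the algorithm, whereas here it deprives the algorithm of switching times.

Fix an integer $K\ge1$, and set

$$m=2^{-15}K^{-2},\qquad\mu=\frac m{32K},\qquad F=128K,\qquad\theta^*=\frac\mu{32F},\qquad\gamma=\frac1{8K}.$$

Divide $[0,1]$ into $1/\mu$ *blocks* of length $\mu$. Choose distinct blocks $I_1,\dots,I_K$, and let $Z_j$ be the closed middle half of $I_j$. Take smooth functions $\beta_j$ and $w$, with derivatives $O(1/\mu)$, such that:

- $\beta_j$ is supported in $Z_j$, $0\le\beta_j\le4$, and $\int\beta_j=\mu$;
- $1\le w\le8$, with $w=8$ within distance $\mu/8$ of each $Z_j$, and $w=1$ outside $\bigcup_jI_j$.

Define

$$y_0(u)=\frac1m\int_0^1u\,dt,\qquad y_j(u)=1-2\gamma(j-1)-\frac1\mu\langle\beta_j,u\rangle,\quad1\le j\le K.$$

Let $\Psi(y)=\mathbb E\max_{0\le j\le K}(y_j+\gamma\xi_j)$, where the $\xi_j$ are independent and have a fixed smooth, even density supported in $[-\frac12,\frac12]$. The function $\Psi$ is smooth and convex, and

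$$\max_jy_j\le\Psi(y)\le\max_jy_j+\gamma/2.$$

Its partial derivatives $\pi_j$ are nonnegative and sum to 1, and $\pi_j=0$ whenever $y_j\le y_i-\gamma$ for some $i$. Differentiating the density shows that its second partial derivatives are $O(K)$.

The cost is

$$J(u)=\kappa\big(\langle w,u\rangle+m\Psi(y(u))\big),\qquad\kappa=c_0K^{-5}, \tag{13}$$

and its gradient is

$$\phi_u=\kappa\Big(w+\pi_0-32K\sum_{j=1}^K\pi_j\beta_j\Big). \tag{14}$$

It has the form of Eqs. (1) and (2) with $n=K+2$, $x(0)=0$, $f_0=0$, $f_1=(w,1,\beta_1,\dots,\beta_K)^T$, $L=0$, and a smooth convex $\psi$.

The function $\phi_u/\kappa$ is bounded by $F$ and has Lipschitz constant $O(K/\mu)=O(K^4)$. The linear part of $u\mapsto y(u)$ has norm at most $5/\mu$ from $L^1$ to $\ell^1$, so the second derivative of $J/\kappa$ on $L^1$ is $O(mK/\mu^2)=O(K^5)$. We may therefore fix the absolute constant $c_0$ so that the problem lies in $\mathcal C$ and $\kappa F<\mu/2$.

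For an initial schedule $u^0$, let $E(\rho)$ be the set of $t$ such that $[t-\rho,t+\rho]$ lies in the closure of an on-arc. An on-arc of length $\ell$ contributes $(\ell-2\rho)_+$ to the measure $|E(\rho)|$.

**Lemma 4.1.** Suppose that numbers $0<\theta_1\le\dots\le\theta_K\le\theta^*$ satisfy the following conditions.

(a). $|E(2\theta_1)|\ge3m$.

(b). $\theta_{j+1}|E(4\theta_j)\cap I_j|\le12m\mu\theta_j$ for $1\le j<K$.

(c). Every on-arc of $u^0$ that meets $\bigcup_jI_j$ is shorter than $16\theta_K$.

Then $e_\infty\ge\kappa m/4\ge cK^{-7}$ for the cost in Eq. (13).

*Proof.* We measure descent time by $\theta=\kappa s$. The speeds are then given by $-\phi^k/\kappa$, so their magnitudes are at most $F$, and each iteration lasts at most $\kappa$. Up to $\theta^*$, no switching time travels farther than $F\theta^*=\mu/32$. We prove by induction the statements

$$(H_j):\qquad\pi_j=\dots=\pi_K=0\ \text{ at every iterate with }\kappa s_k\le\theta_j.$$

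(I). Outside $\bigcup_jI_j$ we have $1\le\phi^k/\kappa\le2$. By Lemma 2.2(i), all but finitely many of the points of $E(2\theta_1)$ that are farther than $\mu$ from $\bigcup_jI_j$ stay on up to $\theta_1$. During that period, (a) gives $\int u\ge3m-3K\mu\ge2m$. Hence $y_0\ge2$, while $y_j\le1$ for $j\ge1$. This proves $(H_1)$.

(II). Assume $(H_j)$. Up to $\theta_j$, a switching time within $\mu/16$ of $Z_j$ began its iteration within $\mu/8$ of $Z_j$. By Eq. (14), it retreats at speed at least 8. Since $\mu/20+8\theta^*<\mu/16$, Lemma 2.2(ii) for off-points shows that

$$\text{every point within $\mu/20$ of $Z_j$ is off at $\theta_j$, unless it lies in }E(8\theta_j). \tag{15}$$

(III). Assume $(H_j)$ with $j<K$, and let $\theta\in[\theta_j,\theta_{j+1}]$. By Lemma 2.2(i) for off-points and Eq. (15), each point of $Z_j$ that is on at $\theta$ lies within $F\theta_{j+1}\le\mu/32$ of $E(8\theta_j)$.

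Every initial on-arc involved has length $\ell\ge16\theta_j$, and by (c) it lies inside $I_j$. It accounts for a set of on-points of measure at most

$$\ell+2F\theta_{j+1}\le\frac{F\theta_{j+1}}{4\theta_j}\,\ell,$$

and it contributes at least $\ell/2$ to $|E(4\theta_j)\cap I_j|$. By (b), the on-points in $Z_j$ therefore have measure at most $6Fm\mu$. Thus

$$\frac1\mu\langle\beta_j,u\rangle\le24Fm=\frac3{32K}<\gamma.$$

It follows that $y_j>y_i+\gamma$ for all $i>j$, throughout $[\theta_j,\theta_{j+1}]$. This proves $(H_{j+1})$.

(IV). By Eq. (15) and (c), all of $Z_K$ is off at $\theta_K$. We claim that it stays off. The first switching time to enter it would be advancing, so by Eq. (14) it would have begun its iteration in some $Z_j$ with $\pi_j>0$. The case $j=K$ is excluded by $(H_K)$ for the iteration in progress at $\theta_K$, and by the absence of switching times in $Z_K$ for later ones. Every other $Z_j$ is at distance at least $\mu/2>\kappa F$, which is too far for one iteration.

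Hence $y_K>3/4$ and $J\ge3\kappa m/4$ at all later iterates. On the other hand, the indicator function of $\bigcup_jI_j$ has $y_0=1/32$ and $y_j\le0$ for $j\ge1$. Its cost is at most

$$\kappa\big(8K\mu+m(1/32+\gamma/2)\big)<\kappa m/2.\qquad∎$$

Let $\log^*N$ be the number of times that $\ln$ must be applied to $N$ to reach a value at most 1.

**Proposition 4.1.** (i). There is a single problem in $\mathcal C$, with $n=3$, on which the initial switching times $\tau_i=i/(N+1)$ give $e_\infty\ge c$ for all sufficiently large $N$.

(ii). Let the initial switching times be $N$ independent uniform points of $[0,1]$. There is a problem in $\mathcal C$, depending only on $N$, on which $e_\infty\ge c(\log^*N)^{-7}$ with probability tending to 1 as $N\to\infty$.

(iii). For every $N\ge2$ and every initial schedule with at most $N$ switching times, there is a problem in $\mathcal C$, with $n=O(\log N)$, on which $e_\infty\ge c(\log N)^{-7}$.

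*Proof.* (i). Take $K=1$, any fixed block, and $\theta_1=1/(8N+8)$. Then $|E(2\theta_1)|\ge1/6$, every arc has length $8\theta_1$, and $\theta_1\le\theta^*$ for large $N$. Lemma 4.1 applies.

(ii). Take $K=\log^*N+1$, any fixed blocks, and $\theta_j=z_j/(4N)$, where

$$z_1=\ln\frac1{8m},\qquad z_{j+1}=\min\{z_je^{z_j/4},\ln N\}.$$

Until the cap is reached, $z_{j+1}/4\ge e^{z_j/4}$. For large $N$ we therefore have $z_1\le\dots\le z_K=\ln N$ and $\theta_K\le\theta^*$.

The arc lengths are distributed as $N+1$ independent exponential variables divided by their sum. By Chebyshev's inequality, $|E(2\theta_1)|$ differs from $\frac12e^{-z_1}=4m$ by $O(z_1N^{-1/2})=o(m)$ in probability. Thus (a) holds with probability tending to 1.

Next,

$$\mathbb E|E(4\theta_j)\cap I_j|\le\mu(1-8\theta_j)^N\le\mu e^{-2z_j}.$$

By Markov's inequality, (b) fails for some $j$ with probability at most $K(8m)^{7/4}/(12m)=O(K^{-1/2})$. Finally, (c) fails with probability at most $(N+1)(1-16\theta_K)^N\le(N+1)N^{-4}$.

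(iii). Take $K=\lceil\log_2N\rceil+4$, and call an arc *long* if its length exceeds $\theta^*$.

Suppose first that the long arcs have total length at least $m$. Choose a smooth function $\beta$ with $|\beta|,|\beta'|\le1$ that is nonnegative on the on-arcs, is nonpositive on the off-arcs, and has $\int|\beta|\ge\ell^2/8$ over each long arc of length $\ell$. The cost $J(u)=\langle\beta,u\rangle$ belongs to $\mathcal C$. Since $\beta$ vanishes at every switching time, the algorithm never moves. Hence $e_\infty=\|\beta\|_1\ge m\theta^*/8\ge cK^{-6}$.

Suppose now that the long arcs have total length less than $m$. After interchanging the modes if necessary, $|E(0)|\ge1/2$. Choose $\theta_1$ with $|E(2\theta_1)|=3m$. There are at most $N$ on-arcs, so $\theta_1\ge1/(16N)$. Also $\theta_1\le\theta^*$, because $|E(2\theta^*)|<m$. Set

$$\theta_j=\min\{2^{j-1}\theta_1,\theta^*\},$$

so that $\theta_K=\theta^*$.

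The long arcs meet at most $m/\mu+2m/\theta^*\le1/(4\mu)$ blocks. At most $1/(2\mu)$ blocks $I$ have $|E(2\theta_1)\cap I|>6m\mu$. At least $1/(4\mu)\ge K$ blocks remain, and we choose $I_1,\dots,I_K$ among them. Conditions (a)–(c) then hold, and Lemma 4.1 completes the proof. ∎

## V. An Enhancement of the Algorithm

An arc of length zero has no effect on the cost, but it can reopen when $\phi_u$ changes sign. We now show that keeping such arcs removes the exponential price.

*Retaining merged switching times.* Let $\Pi$ be the Euclidean projection onto $\{0\le\tau_1\le\dots\le\tau_N\le1\}$, and let $g_i^k=\sigma_i\phi^k(\tau_i^k)$ for all $i$. Replace Steps 2–4 by

$$\bar\tau^{k+1}=\Pi(\bar\tau^k-\lambda_kg^k),$$

where $\lambda_k$ is the largest of $1,\frac12,\frac14,\dots$ for which

$$J(\bar\tau^{k+1})\le J(\bar\tau^k)+g^k\cdot(\bar\tau^{k+1}-\bar\tau^k)+\frac{|\bar\tau^{k+1}-\bar\tau^k|^2}{2\lambda_k}. \tag{16}$$

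This is the usual projected-gradient test, and it reduces to Eq. (5) when the projection is inactive. The cost does not increase, and Eq. (8) gives $\lambda_k\ge1/(2N+2)$.

**Proposition 5.1.** Let $N$ be odd and $\tau_i^0=i/(N+1)$. For every problem in $\mathcal C$, the modified algorithm satisfies $e_k\le1/(N+1)$ for all $k\ge2(N+1)$.

*Proof.* Put $h=1/(N+1)$ and fix a relaxed control $v$. Form $\bar\tau^*$ from $\bar\tau^0$ by moving each odd-numbered $\tau_i$ within $[(i-1)h,(i+1)h]$, so that $u^*=u_{\bar\tau^*}$ and $v$ have the same integral over that interval. There are $1/(2h)$ such intervals. Subtracting from $\phi_{u^*}$ its value at the midpoint of each, we obtain

$$J(u^*)-J(v)\le\langle\phi_{u^*},u^*-v\rangle\le h/2.$$

Let $d_k=|\bar\tau^k-\bar\tau^*|^2$, so that $d_0\le h/2$. Eqs. (4) and (7) give

$$J(\bar\tau^k)\le J(u^*)+g^k\cdot(\bar\tau^k-\bar\tau^*)+\tfrac12d_k,$$

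and the projection satisfies

$$2\lambda_kg^k\cdot(\bar\tau^{k+1}-\bar\tau^*)\le d_k-d_{k+1}-|\bar\tau^{k+1}-\bar\tau^k|^2.$$

Together with Eq. (16), these yield

$$d_{k+1}\le(1+\lambda_k)d_k-2\lambda_k\big(J(\bar\tau^{k+1})-J(u^*)\big).$$

Suppose that the cost still exceeded $J(u^*)+h/2$ after $2/h$ iterations. Induction would then give $d_{k+1}<d_k-\lambda_kh/2\le d_k-h^2/4$ at each of them, and hence $d_{2/h}<0$. So the cost after $2/h$ iterations is at most $J(v)+h$. Since $v$ was arbitrary, the assertion follows. ∎

## VI. Conclusions

Let $N(\epsilon)$ be the least number of switching times in an initial schedule from which steepest descent with discarding attains $e_\infty\le\epsilon$ on every problem in $\mathcal C$. Propositions 3.1 and 4.1 show that, for small $\epsilon$,

$$\exp\big(c\,\epsilon^{-1/7}\big)\le N(\epsilon)\le\exp\big(C\epsilon^{-1}\log^2(1/\epsilon)\big).$$

When merged switching times are retained, $O(1/\epsilon)$ switching times and $O(1/\epsilon)$ iterations suffice.

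The exact power of $1/\epsilon$ in the exponent remains open. The general lower bound uses a state dimension that grows like $\log N$, and we do not know whether this growth is necessary. We have also not determined whether the worst-case error from a uniformly random start tends to zero, or whether Proposition 3.1 extends to three or more modes.
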